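# Entropic Barycenters Remember Their Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimal transport (OT) barycenter replaces several distributions by one, and the inputs cannot in general be recovered from it. We show that entropic regularization changes this. For the quadratic cost and almost every choice of weights, a single entropic barycenter determines all of its compactly supported inputs up to translation. We quantify this in four ways: (i) for arbitrary weights, the worst-case ambiguity has order $\mathrm{ht}^{-1/2}$, where $\mathrm{ht}$ is the size of the smallest integer relation among the weights; (ii) for almost all weights, the minimax error of recovering the inputs from $n$ samples of the barycenter has order $\sqrt{\log\log n/\log n}$; (iii) for any weights, the barycenter of random finite datasets almost surely determines each dataset up to translation, together with the number of sources, the weights and the regularization; (iv) the exact recovery results persist on the manifold of a generic tanh generator, even with a one-dimensional latent space, while every dimension-reducing ReLU generator loses information.

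## 1 Introduction

Taking an average normally discards the items being averaged. This holds for the OT barycenter of probability distributions [1]. On the line, for instance, the barycenter records only the weighted mean of the quantile functions.

In practice one often computes the *entropic* barycenter, which is a blurred version of the unregularized one [4, 6]. Kolesov et al. [7] learn it from samples through congruent dual potentials, and they propose to confine it to the manifold of a pretrained generator. One of their suggested uses is a shared representation for data from several clinics. It is then natural to ask: **how much does the entropic barycenter reveal about its individual inputs?**

One might expect blurring to destroy more information, and a low-dimensional manifold to destroy more still. In fact, the regularized barycenter typically retains everything except the locations of the inputs. Its density continues analytically to complex arguments, where each input creates its own branch points. The exponent at a branch point is an integer combination of the weights, and it identifies the input responsible.

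**Contributions.**

1. We determine the worst-case ambiguity of the barycenter for every weight vector, up to constants independent of the weights (§4.1).
2. We prove a stability estimate and find the minimax rate for recovering the inputs from samples of the barycenter (§4.2).
3. We show that empirical barycenters determine their training sets for all weights, including uniform ones (§4.3).
4. We treat manifold-constrained barycenters, where the answer depends on the generator's activation function (§4.4).

**Notations.** Let $\mathcal X$ be the closed unit ball of $\mathbb R^D$; other radii reduce to this one by scaling. Let $\mathcal Y\subset\mathbb R^{D'}$ be compact and convex with nonempty interior. We write $\mathcal P(\cdot)$ for probability measures and $W_1$ for the 1-Wasserstein distance. The Laplace transform and the exponential tilts of a compactly supported probability measure $a$ are
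$$M_a(z)=\int e^{x\cdot z}\,a(dx)\quad(z\in\mathbb C^D),\qquad a^z(dx)=\frac{e^{x\cdot z}}{M_a(z)}\,a(dx)\quad(z\in\mathbb R^D).$$
Constants $C$ may change from line to line. Unless stated otherwise, they depend only on $D$, $\mathcal Y$ and the parameters $K,\epsilon,G$ of §2, and not on the weights or the inputs.

## 2 Background

We recall entropic OT (§2.1) and its barycenter (§2.2), and then state the recovery problem (§2.3).

### 2.1 Entropic Optimal Transport

Fix $\epsilon>0$ and a continuous map $G:\mathcal Y\to\mathbb R^D$, and let $c(x,y)=\frac12|x-G(y)|^2$. The **data-space** setup is $D'=D$, $G=\mathrm{id}$. In the **manifold** setup of [7, §4.4], $G$ is a generator and $\mathcal Y$ is its latent space. With $H$ the differential entropy, set
$$\mathrm{EOT}(\mathbb P,\mathbb Q)=\inf_{\pi\in\Pi(\mathbb P,\mathbb Q)}\big\{\mathbb E_\pi c-\epsilon\,\mathbb E_{x\sim\mathbb P}H(\pi(\cdot|x))\big\},$$
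where $\Pi(\mathbb P,\mathbb Q)$ is the set of couplings.

For a continuous potential $f$, let $\mu_x^f\in\mathcal P(\mathcal Y)$ have density proportional to $e^{(f(y)-c(x,y))/\epsilon}$. Let $f^C(x)=-\epsilon\log\int_{\mathcal Y}e^{(f(y)-c(x,y))/\epsilon}dy$. Then every $\mu\in\mathcal P(\mathcal Y)$ satisfies
$$\mathbb E_\mu c(x,\cdot)-\epsilon H(\mu)=\mathbb E_\mu f+f^C(x)+\epsilon\,\mathrm{KL}(\mu\|\mu_x^f).\tag{1}$$

### 2.2 Entropic OT Barycenter

Take $K\ge2$ inputs $\mathbf P=(\mathbb P_1,\dots,\mathbb P_K)\in\mathcal P(\mathcal X)^K$ and weights $\lambda_k>0$ summing to one. Their entropic barycenter is
$$\mathrm{Bar}_\lambda(\mathbf P)=\operatorname*{arg\,min}_{\mathbb Q\in\mathcal P(\mathcal Y)}\sum_{k=1}^K\lambda_k\,\mathrm{EOT}(\mathbb P_k,\mathbb Q).$$
The dual problem runs over *congruent* potentials, meaning $\sum_k\lambda_kf_k=0$ [7, Theorem 4.1].

### 2.3 The recovery task

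Translating the inputs by vectors $t_k$ with $\sum_k\lambda_kt_k=0$ does not change the barycenter. We therefore measure errors by
$$\mathsf d(\mathbb P,\tilde{\mathbb P})=\inf_{t\in\mathbb R^D}W_1(\mathbb P*\delta_t,\tilde{\mathbb P}),\qquad \mathsf d(\mathbf P,\tilde{\mathbf P})=\max_k\mathsf d(\mathbb P_k,\tilde{\mathbb P}_k).$$

> **Recovery setup.** An observer has access to $\mathrm{Bar}_\lambda(\mathbf P)$, exactly or through i.i.d. samples. The observer sees no input samples, plans or potentials. The goal is to recover all $K$ inputs in the distance $\mathsf d$.

The set $\mathcal Y$ and the map $G$ are known. So are $K,\lambda,\epsilon$, except in §4.3.

## 3 Related works

**Inverse problems for barycenters** have mostly been studied with the inputs known and the weights unknown [3, 17]. For entropic barycenters, Mallery, Murphy and Aeron [12] obtain dimension-free rates for that problem. Wasserstein dictionary learning [16] fits the inputs numerically, from many barycenters with different weights. The statistical results of [4, 7, 10] go in the forward direction, from inputs to barycenter. We know of no earlier theorem that identifies several unknown inputs from one barycenter.

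**Deconvolution** is the closest solved problem. With one input and $\mathcal Y=\mathbb R^D$, the barycenter is $\mathbb P*\mathcal N(0,\epsilon I)$. For compactly supported $\mathbb P$ on the line, Wu and Yang [18, Theorem 5] show that the minimax $W_1$ error has order $\log\log n/\log n$. See [14] for a recent account of inverse bounds for mixtures. These results use the linearity of the observation in $\mathbb P$, which fails for $K\ge2$.

| Work | Observed | Unknown | Guarantee |
|---|---|---|---|
| [12, 17] | barycenter and all inputs | weights | estimation rates |
| [16] | many barycenters | inputs, weights | numerical |
| [18] | one blurred input | that input | minimax rate |
| **This paper** | one barycenter | all inputs | sharp ambiguity, minimax rate |

## 4 Recovering the Inputs

We first treat an exactly known barycenter (§4.1) and then noisy observations (§4.2). Finite datasets are covered in §4.3 and manifolds in §4.4. Theorems 4.2–4.4 are stated in the data space. All proofs are in Appendix A.

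### 4.1 The ambiguity of the barycenter

Fix an interior point $y_0$ of $\mathcal Y$ and put $\zeta(y)=(G(y)-G(y_0))/\epsilon$. For $\mathbb Q\in\mathcal P(\mathcal Y)$, define $T_{\mathbb Q}a=\int a^{\zeta(y)}\,\mathbb Q(dy)$. Congruence makes the barycenter a weighted geometric mean.

**Proposition 4.1** (Product formula). *Let $G$ be continuous and $a_1,\dots,a_K\in\mathcal P(\mathcal X)$. Let $\mathbb Q\in\mathcal P(\mathcal Y)$ have density*
$$q(y)\propto e^{-|G(y)|^2/2\epsilon}\prod_{k=1}^KM_{a_k}(\zeta(y))^{\lambda_k}.\tag{2}$$
*Then $\mathbb Q$ is the unique barycenter of the inputs $\mathbb P_k=T_{\mathbb Q}a_k$. The optimal conditional plans are $\mu_x^{f_k}$, where*
$$f_k=\epsilon\Big(\sum_j\lambda_j\log M_{a_j}-\log M_{a_k}\Big)\circ\zeta.\tag{3}$$
*Every $\mathbf P\in\mathcal P(\mathcal X)^K$ arises in this way.*

We call $a_1,\dots,a_K$ the *factors* of $\mathbf P$. Define the **ambiguity** and the **height** of the weights by
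$$\omega_\lambda=\sup\{\mathsf d(\mathbf P,\tilde{\mathbf P}):\mathrm{Bar}_\lambda(\mathbf P)=\mathrm{Bar}_\lambda(\tilde{\mathbf P})\},$$
$$\mathrm{ht}(\lambda)=\inf\{\|m\|_\infty:m\in\mathbb Z^K\setminus\{0\},\ m\cdot\lambda=0\}.$$
The height is infinite exactly when the weights are linearly independent over $\mathbb Q$.

**Theorem 4.2** (Sharp ambiguity). *For all weights,*
$$\frac{1}{C\sqrt{\mathrm{ht}(\lambda)}}\le\omega_\lambda\le\frac{C}{\sqrt{\mathrm{ht}(\lambda)}}.$$
*If $\mathrm{ht}(\lambda)=\infty$, then $\mathbf P$ and $\tilde{\mathbf P}$ have the same barycenter if and only if $\tilde{\mathbb P}_k=\mathbb P_k*\delta_{t_k}$ with $\sum_k\lambda_kt_k=0$.*

Rational independence of the weights is thus necessary and sufficient for all inputs to be identifiable. No regularity or separation of the inputs is assumed.

The height enters as follows. On a complex line, each Laplace transform has $O(R)$ zeros within distance $R$ of the origin. Redistributing these zeros among the factors without changing (2) requires an integer relation of size $O(R)$. The barycenter therefore fixes the zeros of each factor up to a radius of order $\mathrm{ht}(\lambda)$. The remaining zeros affect the input only at scale $\mathrm{ht}(\lambda)^{-1/2}$.

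**Relation to prior works.** Formula (2) is known [2], [4, Theorem 2.5]; we include a short proof for general $G$. Products of real powers of characteristic functions appear in Linnik's theory of $\alpha$-decompositions [11]. Separating the factors of a product through its zeros is a classical idea in blind deconvolution [8]. Our passage from zeros to cumulants is a two-measure version of an idea used for central limit theorems, as in [13].

### 4.2 Stability and Recovery from Samples

With noise, approximate integer relations also matter. For $R\ge1$ put
$$\gamma_\lambda(R)=\min\{|m\cdot\lambda|:m\in\mathbb Z^K,\ 0<\|m\|_\infty\le R\}\in[0,1].$$

**Theorem 4.3** (Stability and minimax rate). **(a)** *If $R\ge4$ and $\gamma_\lambda(R)>0$, then*
$$W_1\big(\mathrm{Bar}_\lambda(\mathbf P),\mathrm{Bar}_\lambda(\tilde{\mathbf P})\big)\le\big(\gamma_\lambda(R)e^{-R}\big)^{C\log R}\quad\Longrightarrow\quad\mathsf d(\mathbf P,\tilde{\mathbf P})\le \frac C{\sqrt R}.$$

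**(b)** *Suppose that $\gamma_\lambda(R)\ge e^{-AR}$ for some $A$ and all $R\ge1$. This holds for almost every $\lambda$ in the simplex. Let $\hat{\mathbf P}$ range over estimators based on $n$ i.i.d. samples from $\mathrm{Bar}_\lambda(\mathbf P)$. Then, as $n\to\infty$,*
$$\inf_{\hat{\mathbf P}}\ \sup_{\mathbf P\in\mathcal P(\mathcal X)^K}\mathbb E\,\mathsf d(\hat{\mathbf P},\mathbf P)\asymp\sqrt{\frac{\log\log n}{\log n}},$$
*with constants that may also depend on $\lambda$. The lower bound holds for all weights.*

The order is the same for every $K\ge2$ and every $D$. It is the square root of the rate for deconvolving one input. The loss comes from moving a small, nearly Gaussian component from one input to another, which is almost invisible in (2).

**Relation to prior works.** The lower bound uses Gauss quadrature, following [18]. That paper finds a similar square-root effect when the noise variance is unknown.

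### 4.3 Recovering the training sets

Uniform weights have height one, so their worst-case ambiguity is of constant order. The barycenter fitted to data is far from the worst case. If the empirical objective of [7, §4.3] is maximized over all continuous congruent potentials, the resulting plans carry the empirical distributions to their barycenter.

Call finite sets $S_1,\dots,S_K\subset\mathcal X$ **generic** if:

- each has at least three points and is affinely independent over $\mathbb Q$;
- no two are translates of each other.

Independent samples of sizes $N_k\ge3$ from absolutely continuous distributions are almost surely generic, in every dimension $D\ge1$.

**Theorem 4.4** (Blind recovery of datasets). *Let $\mathbb P_1,\dots,\mathbb P_K$ have generic finite supports, and let $\lambda,\epsilon$ be arbitrary. Suppose their barycenter is also the barycenter of $\tilde{\mathbb P}_1,\dots,\tilde{\mathbb P}_{\tilde K}\in\mathcal P(\mathcal X)$ with weights $\tilde\lambda$ and regularization $\tilde\epsilon>0$, where no $\tilde{\mathbb P}_j$ is a Dirac mass.*

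*Then $\tilde\epsilon=\epsilon$, and there is a map $\sigma$ such that each $\tilde{\mathbb P}_j$ is a translate of $\mathbb P_{\sigma(j)}$ and $\lambda_k=\sum_{\sigma(j)=k}\tilde\lambda_j$.*

Apart from translations, the only freedom is to relabel the sources or to list one several times. The competing inputs need not be discrete. Dirac masses must be excluded: with weights $(\frac12,\frac12)$ and small supports, the factors $(a_1,a_2)$ and $(a_1*a_2,\delta_0)$ give the same barycenter.

**Relation to prior works.** The proof views exponential sums as Laurent polynomials, as in Ritt's factorization theory [15].

### 4.4 Recovery from a barycenter on a data manifold

If $D'<D$, the barycenter shows the product in (2) only on a thin subset of $\mathbb R^D$. Whether this loses information depends on the generator.

**Theorem 4.5** (Tanh and ReLU generators). **(a)** *Let*
$$G(y)=v_0+\sum_{j=1}^pv_j\tanh(w_j\cdot y+b_j),$$
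*where $v_1,\dots,v_p$ span $\mathbb R^D$ and $w_1,\dots,w_p\in\mathbb R^{D'}$ are linearly independent over $\mathbb Q$. Then Theorems 4.2 and 4.4 hold for $G$, for every $D'\ge1$.*

**(b)** *Let $G$ be continuous and piecewise affine with finitely many pieces, for example a ReLU network, and let $D'<D$. For all weights, there are absolutely continuous $\mathbf P,\tilde{\mathbf P}$ with the same barycenter and $\mathsf d(\mathbf P,\tilde{\mathbf P})>0$.*

**(c)** *In the setting of (b), suppose $\mathrm{ht}(\lambda)=\infty$. Then the barycenter determines each potential $f_k$ up to an affine function on every open convex set on which $G$ is affine.*

The assumptions of (a) hold for almost all network parameters when $p\ge D$. Hence a barycenter confined to a single curve can determine $K$ arbitrary distributions on the $D$-dimensional ball, up to translation.

**Relation to prior works.** Fefferman [5] used the complex continuation of tanh networks to identify the network itself. We use it to prove that the range of the network is a uniqueness set.

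## 5 Examples

**Two-point inputs.** Let $\mathcal Y=[-1,1]$, and let $\mathbb P_1,\mathbb P_2$ be uniform on $\{\pm\alpha\}$ and $\{\pm\beta\}$, with $1\ge\alpha>\beta>0$. The unregularized barycenter records only $\lambda_1\alpha+\lambda_2\beta$. By symmetry, (2) gives
$$q(y)\propto e^{-y^2/2\epsilon}\cosh(\alpha y/\epsilon)^{\lambda_1}\cosh(\beta y/\epsilon)^{\lambda_2}.$$
The branch points nearest the origin are $\pm i\pi\epsilon/(2\alpha)$, with exponent $\lambda_1$. They reveal $\alpha$ and $\lambda_1$, and division then reveals $\beta$.

**Nearly equal weights.** If $\lambda_1:\lambda_2=r:s$ with $r,s$ coprime, then $\mathrm{ht}(\lambda)=\max(r,s)$. The weights $(0.5,0.5)$ have height $1$, whereas $(0.499,0.501)$ have height $501$. By Theorem 4.2, the function $\lambda_1\mapsto\omega_\lambda$ is continuous at irrational points and discontinuous at rational ones.

## 6 Potential Impact, Limitations and Broader Impact

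**Potential impact.** Entropic and unregularized barycenters are often used interchangeably for small $\epsilon$. For inverse problems they differ: with typical weights, any $\epsilon>0$ makes the inputs identifiable up to translation.

**Limitations.** The results concern exact barycenters of compactly supported inputs. A trained network is covered only through the stability bound of Theorem 4.3(a). Our constants deteriorate as $\epsilon\to0$, and our estimator is not computationally efficient. Theorems 4.4 and 4.5 give no sampling rates.

**Broader impact.** Entropic averaging does not by itself conceal the contributing datasets. However, the logarithmic lower bound shows that accurate worst-case reconstruction needs very many samples, and we do not claim a practical attack.

## References

[1] M. Agueh, G. Carlier. Barycenters in the Wasserstein space. *SIAM J. Math. Anal.*, 2011.

[2] J.-D. Benamou, G. Carlier, M. Cuturi, L. Nenna, G. Peyré. Iterative Bregman projections for regularized transportation problems. *SIAM J. Sci. Comput.*, 2015.

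[3] N. Bonneel, G. Peyré, M. Cuturi. Wasserstein barycentric coordinates: histogram regression using optimal transport. *ACM Trans. Graph.*, 2016.

[4] L. Chizat. Doubly regularized entropic Wasserstein barycenters. arXiv:2303.11844.

[5] C. Fefferman. Reconstructing a neural net from its output. *Rev. Mat. Iberoamericana*, 1994.

[6] H. Janati, M. Cuturi, A. Gramfort. Debiased Sinkhorn barycenters. *ICML*, 2020.

[7] A. Kolesov, P. Mokrov, I. Udovichenko, M. Gazdieva, G. Pammer, A. Kratsios, E. Burnaev, A. Korotin. Energy-guided continuous entropic barycenter estimation for general costs. *NeurIPS*, 2024. arXiv:2310.01105.

[8] R. G. Lane, R. H. T. Bates. Automatic multidimensional deconvolution. *J. Opt. Soc. Am. A*, 1987.

[9] B. Ya. Levin. *Distribution of Zeros of Entire Functions*. AMS, 1980.

[10] P. Li, X. Chen. Sample complexity and weak limits of nonsmooth multimarginal Schrödinger system with application to optimal transport barycenter. arXiv:2502.02726.

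[11] Yu. V. Linnik, I. V. Ostrovskii. *Decomposition of Random Variables and Vectors*. AMS, 1977.

[12] B. Mallery, J. M. Murphy, S. Aeron. Synthesis and analysis of data as probability measures with entropy-regularized optimal transport. *AISTATS*, 2025.

[13] M. Michelen, J. Sahasrabudhe. Central limit theorems from the roots of probability generating functions. *Adv. Math.*, 2019.

[14] X. Nguyen, Y. Wei. Optimal transport based theory for latent structured models. arXiv:2601.11465.

[15] J. F. Ritt. A factorization theory for functions $\sum a_ie^{\alpha_ix}$. *Trans. AMS*, 1927.

[16] M. Schmitz et al. Wasserstein dictionary learning: optimal transport-based unsupervised nonlinear dictionary learning. *SIAM J. Imaging Sci.*, 2018.

[17] M. Werenski, R. Jiang, A. Tasissa, S. Aeron, J. M. Murphy. Measure estimation in the barycentric coding model. *ICML*, 2022.

[18] Y. Wu, P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, 2020. arXiv:1807.07237.

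## A Proofs

### A.1 Auxiliary Statements

**Lemma A.1** (From factors to inputs). *Let $a,\tilde a\in\mathcal P(\mathcal X)$ and $\mathbb Q,\tilde{\mathbb Q}\in\mathcal P(\mathcal Y)$.*

*(i) $T_{\mathbb Q}(a*\delta_t)=(T_{\mathbb Q}a)*\delta_t$.*

*(ii) $T_{\mathbb Q}a=\varrho\,a$, where $\varrho(x)=\int e^{x\cdot\zeta}/M_a(\zeta)\,d\mathbb Q$ lies in $[1/C,C]$ on $\mathcal X$.*

*(iii) $\mathsf d(T_{\mathbb Q}a,T_{\tilde{\mathbb Q}}\tilde a)\le C\,\mathsf d(a,\tilde a)+C\,W_1(\zeta_\#\mathbb Q,\zeta_\#\tilde{\mathbb Q})$.*

*(iv) Suppose $a$ is the law of $\xi e_1$, where $\xi$ is symmetric and $\mathbb E\xi^4\le3(\mathbb E\xi^2)^2$. Then $\mathsf d(T_{\mathbb Q}a,\delta_0)\ge(\mathbb E\xi^2)^{1/2}/C$.*

*Proof.* Tilting commutes with translation, which gives (i). Part (ii) holds because $\zeta$ is bounded.

In (iii), only translations with $|t|\le4$ matter for $\mathsf d(a,\tilde a)$. By (i), it suffices to prove the bound with $W_1$ in place of $\mathsf d$, for measures on the ball of radius 5. Let $\varphi$ be 1-Lipschitz with $\varphi(0)=0$, and consider
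$$\int\varphi\,da^z=\frac{\int\varphi(x)e^{x\cdot z}\,a(dx)}{M_a(z)}.$$
For bounded $z$, the numerator and denominator are bounded and Lipschitz in $(a,z)$, and the denominator is bounded below. So the ratio is $C$-Lipschitz. Integrating in $z$ and using Kantorovich duality gives (iii).

For (iv), part (ii) and symmetry give
$$\mathsf d(T_{\mathbb Q}a,\delta_0)\ge C^{-1}\inf_t\mathbb E|\xi e_1-t|=C^{-1}\mathbb E|\xi|.$$
Hölder's inequality gives $\mathbb E|\xi|\ge(\mathbb E\xi^2)^{3/2}/(\mathbb E\xi^4)^{1/2}$. ∎

Given two families of factors, put
$$h=\sum_k\lambda_k\log(M_{\tilde a_k}/M_{a_k})\quad\text{on }\mathbb R^D.$$
By (2), the corresponding densities satisfy
$$h(\zeta(y))=\log\frac{\tilde q(y)}{q(y)}-\log\frac{\tilde q(y_0)}{q(y_0)}.\tag{4}$$
For a unit vector $\theta\in\mathbb R^D$ and $t\in\mathbb C$, write $M_k(t)=M_{a_k}(t\theta)$ and $\tilde M_k(t)=M_{\tilde a_k}(t\theta)$. Define
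$$F=\prod_kM_k\tilde M_k,\qquad U_\theta=F\cdot\sum_k\lambda_k\Big(\frac{\tilde M_k'}{\tilde M_k}-\frac{M_k'}{M_k}\Big).$$
Each transform and its derivative are bounded in modulus by $e^{|t|}$. Hence $U_\theta$ is entire, $|F|\le e^{2K|t|}$ and $|U_\theta|\le2e^{2K|t|}$. For real $t$ we have $U_\theta(t)=F(t)\frac d{dt}h(t\theta)$.

We use the **minimum modulus theorem** [9, Ch. I, Theorem 11]. Let $F$ be holomorphic on $|t|\le2er$ with $F(0)=1$, and let $0<\eta\le3e/2$. Then
$$\log|F(t)|\ge-\Big(2+\log\frac{3e}{2\eta}\Big)\log\max_{|s|=2er}|F(s)|\tag{5}$$
for $|t|\le r$ outside finitely many discs whose radii sum to at most $4\eta r$.

**Lemma A.2** (Matching the zeros). *Let $R\ge4$ and $\gamma=\gamma_\lambda(R)>0$. Suppose that*
$$\sup_{|t|\le R}|U_\theta(t)|\le\gamma e^{-45KR}\quad\text{for all unit }\theta\in\mathbb R^D.\tag{6}$$
*Fix $k$, and let $g_j$ be the homogeneous Taylor term of degree $j$ of $\log(M_{\tilde a_k}/M_{a_k})$ at $0$. Then, for an absolute constant $B\geq 1$,*
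$$|g_j(z)|\le B^j\,j!\,R^{1-j}|z|^j\qquad(j\ge2,\ z\in\mathbb C^D).\tag{7}$$

*Proof.* Fix $\theta$. By Jensen's formula at radius $e\rho$, each $M_i$ and $\tilde M_i$ has at most $e\rho$ zeros in $|t|\le\rho$. Let $\nu_i$ be the zero-counting measure of $\tilde M_i$ minus that of $M_i$, with multiplicities. Hadamard's factorization $M_k(t)=e^{bt}\prod_w(1-t/w)e^{t/w}$ and its analogue for $\tilde M_k$ give
$$g_j(\theta)=-\frac1j\int w^{-j}\,d\nu_k(w)\qquad(j\ge2).\tag{8}$$

*Step 1: one scale.* Let $0<\rho\le R/5$. Apply (5) with $r=2\rho$ and $\eta=e^{-R/\rho}$. The radii of the exceptional discs sum to at most $8\eta\rho<\rho/16$. Outside them, in $|t|\le2\rho$,
$$\log|F|\ge-(4+R/\rho)\,8eK\rho\ge-44KR.$$

Two intersecting closed discs lie in a closed disc whose radius is the sum of their radii. We may therefore take the exceptional discs closed and disjoint.

Let $\Delta$ be one of them that meets $\{|t|\le\rho\}$. It lies in $\{|t|\le9\rho/8\}$, where each transform has at most $5\rho\le R$ zeros. The lower bound on $|F|$ extends to $\partial\Delta$ by continuity. The argument principle and (6) give
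$$\Big|\sum_i\lambda_i\nu_i(\Delta)\Big|=\Big|\frac1{2\pi}\oint_{\partial\Delta}\frac{U_\theta}{F}\,dt\Big|\le R\,\gamma e^{-KR}<\gamma.$$
The numbers $\nu_i(\Delta)$ are integers of modulus at most $R$. By the definition of $\gamma$, they all vanish.

We can thus pair the zeros of $M_k$ with those of $\tilde M_k$ inside each such disc. These discs contain all zeros in $|t|\le\rho$. There are at most $5\rho$ pairs, and paired zeros are within $16\eta\rho$ of each other. So every Lipschitz function $\chi$ supported in $|t|\le\rho$ satisfies
$$\Big|\int\chi\,d\nu_k\Big|\le80\rho^2e^{-R/\rho}\,\mathrm{Lip}(\chi).\tag{9}$$

*Step 2: summing the scales.* For $l\ge0$ put $s_l=5\cdot2^l$, $\rho_l=R/s_l$ and $\psi_l(w)=\min\{1,(2-2|w|/\rho_l)_+\}$. For $w\ne0$,
$$w^{-j}=w^{-j}(1-\psi_0)+\sum_{l\ge0}w^{-j}(\psi_l-\psi_{l+1}).$$
The $l$-th summand is supported in $\rho_l/4\le|w|\le\rho_l$ and has Lipschitz constant at most $(j+1)(4/\rho_l)^{j+1}$. By (9) and $s^je^{-s}\le j!$, these summands contribute at most
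$$80(j+1)4^{j+1}R^{1-j}\sum_ls_l^{j-1}e^{-s_l}\le80(j+1)4^{j+1}\,j!\,R^{1-j}$$
to the integral in (8).

The first term is supported in $|w|\ge R/10$. By the zero count, it contributes at most
$$2j\int_{R/10}^\infty es\cdot s^{-j-1}\,ds\le4e(R/10)^{1-j}.$$
This proves (7) for real $z$. Polarization extends it to complex $z$ at the cost of a factor $(2e)^j$. ∎

**Lemma A.3** (From cumulants to distance). *Let $a,\tilde a\in\mathcal P(\mathcal X)$ and $R\ge4$. If the Taylor terms of $\log(M_{\tilde a}/M_a)$ satisfy (7), then $\mathsf d(a,\tilde a)\le C/\sqrt R$.*

*Proof.* Center both measures. They are then supported in the ball of radius 2, $g_1=0$, and the terms $g_j$ with $j\ge2$ are unchanged. Put
$$J=\lfloor\sqrt R\rfloor,\qquad\tau=\frac{\sqrt R}{24B},\qquad g=\sum_{j=2}^Jg_j.$$
For $2\le j\le J$ we have $j!\le2R^{(j-2)/2}$. Hence (7) gives $|g_j|\le2\cdot6^{-j}$ on the complex ball $|z|\le4\tau$, and so $|g|\le1$ there.

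The entire function $E=M_{\tilde a}-e^gM_a$ vanishes to order at least $J+1$ at $0$. On that ball, $|E|\le4e^{8\tau}\le4e^{\sqrt R/3}$. The Schwarz lemma on complex lines gives
$$|E(z)|\le4e^{\sqrt R/3}4^{-\sqrt R}\le4e^{-\sqrt R}\qquad(|z|\le\tau).\tag{10}$$

Fix a smooth function $\chi$ supported in the unit ball of $\mathbb R^D$, with $\chi(0)=1$. Define Schwartz kernels $\kappa_0,\kappa_1$ by
$$\int e^{i\xi\cdot x}\kappa_0(x)\,dx=\chi(\xi/\tau),\qquad\int e^{i\xi\cdot x}\kappa_1(x)\,dx=\chi(\xi/\tau)\,e^{g(i\xi)}.$$
Both have integral one. By Cauchy's estimates, the derivatives of $\xi\mapsto e^{g(i\tau\xi)}$ up to order $D+2$ are bounded by $C$ on the unit ball. Therefore $|\kappa_l(x)|\le C\tau^D(1+\tau|x|)^{-D-2}$, and
$$\int|x|\,|\kappa_l(x)|\,dx\le C/\tau\qquad(l=0,1).$$

Let $\varphi$ be 1-Lipschitz with $\varphi(0)=0$. Truncating it between $\pm(4-|x|)_+$ keeps it 1-Lipschitz and does not change it on the two supports. So we may assume $\|\varphi\|_{L^1}\le C$.

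Replacing $\tilde a$ by $\tilde a*\kappa_0$ and $a$ by $a*\kappa_1$ changes the integrals of $\varphi$ by at most $C/\tau$. The difference $\tilde a*\kappa_0-a*\kappa_1$ has Fourier transform $\chi(\xi/\tau)E(i\xi)$. By (10), its sup norm is at most $C\tau^De^{-\sqrt R}$. Altogether,
$$\Big|\int\varphi\,d(\tilde a-a)\Big|\le C/\tau+C\tau^De^{-\sqrt R}\le C/\sqrt R.\qquad∎$$

Finally, call $G$ **determining** if it has the following property. Whenever $F_1,\dots,F_r$ are entire on $\mathbb C^D$ and positive on $\mathbb R^D$, any real linear combination of the functions $\log F_i$ that is constant on $G(\mathcal Y)$ is constant on $\mathbb R^D$.

The identity map is determining, by real analyticity. The proofs of Theorems 4.2 and 4.4 use only that $G$ is continuous and determining.

### A.2 Proof of Proposition 4.1

The plan $\pi_k(dx,dy)=a_k^{\zeta(y)}(dx)\,\mathbb Q(dy)$ has marginals $\mathbb P_k$ and $\mathbb Q$. By (2), its conditional distribution given $x$ is $\mu_x^{f_k}$, with $f_k$ as in (3). These potentials are congruent.

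Take any $\mathbb Q'$ and any plans $\pi_k'\in\Pi(\mathbb P_k,\mathbb Q')$. Apply (1) to their conditional distributions and sum with the weights $\lambda_k$. The terms $\int f_k\,d\mathbb Q'$ cancel, so the total cost equals
$$\sum_k\lambda_k\int f_k^C\,d\mathbb P_k+\epsilon\sum_k\lambda_k\mathrm{KL}(\pi_k'\|\pi_k).$$
This is minimal exactly when $\pi_k'=\pi_k$ for all $k$.

Now let $\mathbf P$ be given. For $\mathbf a\in\mathcal P(\mathcal X)^K$, define $\mathbb Q$ by (2) and write $T_{\mathbb Q}a_k=\varrho_k^{\mathbf a}a_k$ as in Lemma A.1(ii). The positive functions $\varrho_k^{\mathbf a}$ depend continuously on $\mathbf a$, from the weak topology to the sup norm.

Map $\mathbf a$ to the normalizations of the measures $\mathbb P_k/\varrho_k^{\mathbf a}$. By the Schauder–Tychonoff theorem, this map has a fixed point. There $\varrho_k^{\mathbf a}a_k$ is proportional to $\mathbb P_k$. Both are probability measures, so they are equal. ∎

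### A.3 Proof of Theorem 4.2

**Upper bound.** Suppose the two barycenters agree. By (4), $h$ vanishes on $\zeta(\mathcal Y)$. Since $G$ is determining, $h\equiv0$, and so $U_\theta\equiv0$ for all $\theta$.

Lemmas A.2, A.3 and A.1(iii) now give $\mathsf d(\mathbf P,\tilde{\mathbf P})\le C/\sqrt R$ whenever $4\le R<\mathrm{ht}(\lambda)$. Let $R\uparrow\mathrm{ht}(\lambda)$. If $\mathrm{ht}(\lambda)\le4$, use the trivial bound $\mathsf d\le2$ instead.

**Infinite height.** Letting $R\to\infty$ in (7) shows that each $\log(M_{\tilde a_k}/M_{a_k})$ is linear. Thus $\tilde a_k=a_k*\delta_{t_k}$, and $h\equiv0$ forces $\sum_k\lambda_kt_k=0$. Lemma A.1(i) transfers the translations to the inputs. Conversely, such translations of the factors preserve (2) and translate the inputs by the same vectors.

**Lower bound.** Let $m\cdot\lambda=0$ with $\|m\|_\infty=N=\mathrm{ht}(\lambda)<\infty$. Let $b$ be uniform on $\{\pm e_1/N\}$. With $m_k^\pm$ the positive and negative parts of $m_k$, put
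$$a_k=b^{*m_k^+},\qquad\tilde a_k=b^{*m_k^-},\qquad b^{*0}=\delta_0.$$
These measures lie in $\mathcal P(\mathcal X)$. They give the same density (2), because $\sum_k\lambda_km_k^+=\sum_k\lambda_km_k^-$.

Choose $k$ with $|m_k|=N$. One of $a_k,\tilde a_k$ is $\delta_0$, and so is the corresponding input. The other is the law of a Rademacher sum with variance $1/N$. Lemma A.1(iv) gives $\mathsf d(\mathbf P,\tilde{\mathbf P})\ge1/(C\sqrt N)$. ∎

### A.4 Proof of Theorem 4.3

**Case (a).** Let $\delta\le1$ be the $W_1$ distance between the barycenters. We may assume $\delta>0$. By (2), their densities are $C$-Lipschitz and bounded below by $1/C$ on $\mathcal Y$.

Choose $r$ such that $\mathcal Y$ contains the ball of radius $2r$ about $y_0$. Testing against a smooth probability kernel of width $s\le r$ gives
$$|q(y)-\tilde q(y)|\le C(s+\delta s^{-D-1})\qquad(|y-y_0|\le r).$$
Take $s=r\delta^{1/(D+2)}$, and put $\alpha=1/(2D+4)$ and $r_0=r/(2\epsilon)$. By (4), $|h(z)|\le C\delta^{2\alpha}$ for real $|z|\le2r_0$.

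The second derivative of $t\mapsto h(t\theta)$ is an average of differences of variances, so it lies in $[-1,1]$. Taylor's formula with step $r_0\delta^\alpha$ then bounds the first derivative by $C\delta^\alpha$ on $[-r_0,r_0]$. Hence $|U_\theta|\le C\delta^\alpha$ on that interval.

Apply Hadamard's three-circles theorem to $V(u)=U_\theta\big(\frac{r_0}2(u+u^{-1})\big)$, with radii $1$, $S=1+2R/r_0$ and $2S$. We have $|V|\le C\delta^\alpha$ on the inner circle and $|V|\le e^{CR}$ on the outer one. The middle circle maps to an ellipse enclosing $\{|t|\le R\}$. The inner circle has weight $\log2/\log(2S)$, so
$$\sup_{|t|\le R}|U_\theta(t)|\le e^{C_1R}\,\delta^{1/(C_1\log R)}$$
for a constant $C_1\geq1$.

If $\delta\le(\gamma_\lambda(R)e^{-R})^{C_2\log R}$ with $C_2=C_1(C_1+45K)$, then (6) holds and $\delta\le e^{-R}$. Lemmas A.2, A.3 and A.1(iii) give
$$\mathsf d(\mathbf P,\tilde{\mathbf P})\le C(R^{-1/2}+\delta)\le C/\sqrt R.$$

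**Case (b): typical weights.** For $m\in\mathbb Z^K\setminus\{0\}$ and $s<1$, the set $\{\lambda:|m\cdot\lambda|<s\}$ has measure at most $Cs$ in the simplex. It is empty if all entries of $m$ agree. Take $s=e^{-\|m\|_\infty}$. By the Borel–Cantelli lemma, almost every $\lambda$ lies in only finitely many of these sets. Almost every $\lambda$ also satisfies no exact relation, so a suitable $A$ exists.

From here to the end of the proof, constants may depend on $\lambda$.

**Case (b): upper bound.** Choose finitely many input families whose barycenters form a $1/n$-net, in $W_1$, of the set of all barycenters. Let $\hat{\mathbf P}$ be the one whose barycenter is closest to the empirical distribution $\mathbb Q_n$ of the observations. With $\mathbb Q=\mathrm{Bar}_\lambda(\mathbf P)$,
$$W_1(\mathrm{Bar}_\lambda(\hat{\mathbf P}),\mathbb Q)\le2W_1(\mathbb Q_n,\mathbb Q)+1/n.\tag{11}$$
Rounding to a grid of mesh $s\le1$ gives $\mathbb EW_1(\mathbb Q_n,\mathbb Q)\le C(s+\sqrt{s^{-D}/n})$. For $s=n^{-2\alpha}$ this is at most $Cn^{-2\alpha}$.

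By Markov's inequality, the left side of (11) is at most $n^{-\alpha}$ with probability at least $1-Cn^{-\alpha}$. On this event, (a) applies for large $n$ with $R=\log n/(C\log\log n)$. Off the event, $\mathsf d\le2$. This gives the upper bound.

**Case (b): lower bound.** Relabel so that $\lambda_1\le\lambda_2$. For $\ell\ge3$, let $\xi$ follow the $\ell$-point Gauss–Hermite quadrature rule. It is symmetric, satisfies $|\xi|\le2\sqrt\ell$, and shares its first $2\ell-1$ moments with $\mathcal N(0,1)$.

Put $s_1=1/(2\sqrt\ell)$ and $s_2=s_1\sqrt{\lambda_1/\lambda_2}$. Let $a_1$ be the law of $s_1\xi e_1$ and $\tilde a_2$ the law of $s_2\xi e_1$. Let all other factors in both families be $\delta_0$. For $i=1,2$ and real $|t|\le C$,
$$\big|\mathbb Ee^{ts_i\xi}-e^{s_i^2t^2/2}\big|\le\sum_{j\ge2\ell}\frac{|t|^j}{j!}+\sum_{j\ge\ell}\frac{t^{2j}}{j!}\le\frac{C^\ell}{\ell!}.$$
Both quantities on the left are at least one, so their logarithms obey the same bound. The Gaussian terms cancel in $h$, since $\lambda_1s_1^2=\lambda_2s_2^2$. By (4), the two barycenters are within $C^\ell/\ell!$ in total variation.

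For $\ell=\lceil C\log n/\log\log n\rceil$, their $n$-fold products are therefore within $1/2$ in total variation. Lemma A.1(iv) gives $\mathsf d(\mathbf P,\tilde{\mathbf P})\ge1/(C\sqrt\ell)$. Le Cam's two-point inequality completes the proof. ∎

### A.5 Proof of Theorem 4.4

By Lemma A.1(ii), each factor has the same support as its input.

**Step 1: the regularization.** Take logarithms in the two formulas (2) and equate them. Since $G$ is determining, the identity persists when $G(y)$ is replaced by any $z\in\mathbb R^D$. The log-Laplace transforms grow at most linearly, so the quadratic terms agree. Hence $\tilde\epsilon=\epsilon$ and
$$\sum_k\lambda_k\log M_{a_k}=\sum_j\tilde\lambda_j\log M_{\tilde a_j}\quad\text{on }\mathbb R^D.\tag{12}$$
There is no additive constant, because both sides vanish at $0$.

**Step 2: the competitors are discrete.** Differentiate (12) along a line $t\theta$, continue to complex $t$, and take residues. For all real unit $\theta$ and all $w\in\mathbb C$,
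$$\sum_k\lambda_k\,\mathrm{ord}_wM_k=\sum_j\tilde\lambda_j\,\mathrm{ord}_w\tilde M_j.$$
These are homogeneous linear equations in $(\lambda,\tilde\lambda)$ with integer coefficients. Their common solution space is a rational subspace containing a vector with positive entries. It therefore contains a vector $(p,\tilde p)$ of positive integers.

The functions $\prod_kM_{a_k}^{p_k}$ and $\prod_jM_{\tilde a_j}^{\tilde p_j}$ are Laplace transforms of two convolution products, and they have the same zeros on each of these lines. By Hadamard's factorization, their ratio on the line is $e^{t\,\theta\cdot v}$, where $v$ is the difference of the two means. So the convolution products are translates of each other.

The first product has finite support, and supports add under convolution. Hence every $\tilde a_j$ has finite support.

**Step 3: irreducibility.** Let $\Gamma\cong\mathbb Z^r$ be the subgroup of $\mathbb R^D$ generated by the atoms of all factors. The finite sums $\sum_{x\in\Gamma}c_xe^{x\cdot z}$ with complex coefficients form a ring $\mathcal A$, isomorphic to the Laurent polynomials in $r$ variables. This is a unique factorization domain whose units are the nonzero monomials.

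Let $a_k$ have support $\{x_0,\dots,x_s\}$, with $s\ge2$. Complete $x_1-x_0,\dots,x_s-x_0$ to a basis of the rational span of $\Gamma$. Divide this basis by an integer $N$ chosen so that the group it generates contains $\Gamma$. In the corresponding larger ring, $M_{a_k}$ is a unit times
$$c_0+c_1u_1^N+\dots+c_su_s^N,\qquad c_i>0.$$
The polynomial $c_0+c_2u_2^N+\dots+c_su_s^N$ is nonconstant. It is squarefree, since it has no common zero with its gradient. Eisenstein's criterion in the variable $u_1$ shows that the displayed polynomial is irreducible.

Thus in any factorization of $M_{a_k}$ one factor is a monomial, so $M_{a_k}$ is prime in $\mathcal A$. These $K$ primes are pairwise non-associate, because no two supports are translates.

**Step 4: comparing exponents.** Factor all transforms in (12) into primes and differentiate. This gives
$$\sum_\phi e_\phi\,\frac{\nabla\phi}{\phi}=\text{const}.$$
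Here $\phi$ runs over non-associate primes, and $e_\phi$ is the weighted multiplicity of $\phi$ on the left of (12) minus that on the right.

Suppose $e_\phi\ne0$. Clearing denominators shows that $\phi$ divides each $\partial_l\phi$. If $\partial_l\phi\ne0$, its Newton polytope in $\mathbb R^r$ lies inside that of $\phi$. Newton polytopes add under multiplication, so each quotient $\partial_l\phi/\phi$ is constant. This makes $\phi$ a monomial, a contradiction.

Hence all $e_\phi$ vanish. Since the weights are positive, there are integers $m_{jk}\ge0$ with
$$M_{\tilde a_j}=\text{unit}\cdot\prod_kM_{a_k}^{m_{jk}},\qquad\lambda_k=\sum_j\tilde\lambda_jm_{jk}.$$
Summing over $k$ gives $\sum_j\tilde\lambda_j\sum_km_{jk}=1$. No $\tilde a_j$ is a Dirac mass, so $\sum_km_{jk}\ge1$ for each $j$. As $\sum_j\tilde\lambda_j=1$, equality holds for every $j$.

Thus each $\tilde a_j$ is a translate of one factor $a_{\sigma(j)}$, and the weights add up as claimed. Lemma A.1(i) transfers this to the inputs. ∎

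### A.6 Proof of Theorem 4.5

**Case (a).** It suffices to show that $G$ is determining. Let $\Phi=\sum_ic_i\log F_i$ be as in that definition, and constant on $G(\mathcal Y)$.

By avoiding countably many hyperplanes, choose $\theta\in\mathbb R^{D'}$ such that the numbers $\alpha_j=w_j\cdot\theta$ are rationally independent. Put $\beta_j=w_j\cdot y_0+b_j$ and $\Omega=(\mathbb C\setminus\{-1\})^p$. Define
$$\Psi(u)=v_0+\sum_jv_j\frac{u_j-1}{u_j+1},\qquad u(t)=\big(e^{2(\alpha_jt+\beta_j)}\big)_j,\qquad\partial=\sum_j2\alpha_ju_j\frac{\partial}{\partial u_j}.$$
Then $G(y_0+t\theta)=\Psi(u(t))$. The function
$$V=\sum_ic_i\,\partial(F_i\circ\Psi)\prod_{l\ne i}F_l\circ\Psi$$
is holomorphic on $\Omega$, and $V(u(t))=0$ for small real $t$. By analytic continuation, $V(u(t))=0$ for all complex $t$ outside the discrete set where $u(t)\notin\Omega$.

Choose a real $s$ with $\alpha_js+\beta_j\ne0$ for all $j$. By Kronecker's theorem, $u(s+i\mathbb R)$ is dense in the torus
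$$\{u:|u_j|=e^{2(\alpha_js+\beta_j)}\text{ for all }j\}\subset\Omega.$$
So $V$ vanishes on this torus. The identity theorem, applied one variable at a time, gives $V\equiv0$ on $\Omega$.

It follows that for every $u\in(0,\infty)^p$ the function $t\mapsto\Phi\big(\Psi((u_je^{2\alpha_jt})_j)\big)$ is constant on $\mathbb R$. Its limit as $t\to\infty$ is $\Phi(v_0+\sum_j\mathrm{sgn}(\alpha_j)v_j)$, which does not depend on $u$.

Hence $\Phi$ is constant on $v_0+\sum_j(-1,1)\,v_j$. This set is open, because the $v_j$ span $\mathbb R^D$. By real analyticity, $\Phi$ is constant.

**Case (b).** The set $\zeta(\mathcal Y)$ contains $0$ and lies in finitely many hyperplanes. Let $\Lambda\ne0$ be a real polynomial vanishing on it. Let $\varphi\ne0$ be real, smooth and compactly supported in the interior of $\mathcal X$.

Take all $a_k$ uniform on $\mathcal X$. Put $\tilde a_k=a_k$ for $k\ge2$, and
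$$\tilde a_1=a_1+s\,\Lambda(-\nabla)\varphi\,dx.$$
Integration by parts gives
$$M_{\tilde a_1}(z)-M_{a_1}(z)=s\,\Lambda(z)\int e^{x\cdot z}\varphi(x)\,dx.$$
The right side vanishes on $\zeta(\mathcal Y)$ but not identically. For small $s>0$, it follows that $\tilde a_1$ is a probability measure with support $\mathcal X$, that $\tilde a_1\ne a_1$, and that the two barycenters agree.

By Lemma A.1(ii), $\mathbb P_1=\varrho a_1$ and $\tilde{\mathbb P}_1=\varrho\tilde a_1$ with the same $\varrho>0$. These measures are distinct and have the same compact support, so they are not translates.

**Case (c).** Suppose two barycenters agree. On the given open set, write $\zeta(y)=z_1+L(y-y_1)$, where $y_1$ belongs to the set.

For small $s>0$, the function $u\mapsto M_a(z_1+sLu)/M_a(z_1)$ is the Laplace transform of $(sL^\top)_\#a^{z_1}$, a probability measure on the unit ball of $\mathbb R^{D'}$. Apply this operation to all factors. By (4), the function $h$ of the new factors vanishes near $0$, and hence everywhere.

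Lemma A.2 with $R\to\infty$ shows that each $\log(M_{\tilde a_k}/M_{a_k})\circ\zeta$ is affine on the open set. By (3), so is each $\tilde f_k-f_k$. ∎
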